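# Minimax Intrusion Recovery through Local Threshold Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammar and Stadler showed that a service replica is optimally recovered when the probability that it is compromised crosses a threshold. Their theorem needs five assumptions on the parameters, and it treats intrusions and alerts as draws from known distributions, independently across nodes. We prove that the threshold structure holds against an attacker who sees the entire past, coordinates its actions across nodes, times its intrusions, and manipulates alerts, subject to arbitrary compact convex menus and shared budgets on its expected long-run effort. Local threshold controllers, which randomize only at the threshold, are exactly minimax optimal among all centralized strategies. We keep the two hidden node states and the additive average cost of the original model, assume that crashed nodes are replaced, and do not limit simultaneous recoveries. None of the five assumptions is needed. If there are no budgets and the alert menus have a least favorable pair whose supports cover all alerts, we obtain an explicit saddle point with a deterministic controller.

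## I. Introduction

A replicated service tolerates intrusions only if compromised replicas are recovered in time. Recovery is costly, and the evidence for an intrusion consists of noisy alerts from an intrusion detection system (IDS). Deciding when to recover is therefore a control problem with partial observations.

Hammar and Stadler [1, Thm. 1] solve this problem for a fixed stochastic model. They show that it is optimal to recover a node when the *belief*, i.e., the posterior probability of compromise, reaches a threshold. They assume that (A) the attack, update, and crash probabilities lie in $(0,1)$; (B) the attack and update probabilities sum to at most one; (C) compromised nodes crash sufficiently more often than healthy ones; (D) every alert has positive probability in every state; and (E) the alert distribution is totally positive of order two.

The fixed model is itself a strong assumption. An attacker can wait until the belief is low, concentrate on one node, hide its traces, or provoke recoveries with false alerts. The last attack is identified in [1] as a weakness that calls for a minimax formulation. Later work proves that a recovery game has equilibria and that best responses to a *given* attacker have threshold structure [2], [3], and gives approximation methods for dependent failures [4]. A best response to one attacker, however, need not be safe against another.

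In this paper we determine the structure of a strategy that is optimal in the worst case over all attackers. Our contributions, all for the additive cost of [1], are the following.

1. We prove that local threshold strategies are minimax optimal against adaptive, coordinated attackers with long-run budgets, and we characterize the minimax cost (Thm. 1).
2. For attackers without budgets, we construct a saddle point from a least favorable pair of alert distributions (Thm. 2). A special case is the threshold theorem without assumptions (A)–(E) (Cor. 1). These results assume that crashed nodes are replaced. If they are not, (B) alone suffices for the fixed model over a finite horizon (Prop. 1).
3. We show that randomization at the threshold can be necessary, and that the strategy for the fixed model can exceed the minimax cost by an unbounded factor (Props. 2–3).

## II. The Adversarial Recovery Use Case

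We consider $N$ nodes. Each runs a service replica, which can be compromised, and a controller, which can only fail by crashing. The controller reads the alerts of its node and decides when to recover the replica. A crash is observed, and the crashed node is replaced by a healthy one.

The attacker knows the control strategy and sees all past states, alerts, and actions. It cannot predict the controllers' random draws. Its capabilities are described by *menus*, which list the intrusion probabilities and alert distributions that it can produce, together with the effort that each requires. Effort is limited only on average over time, so it can be spent in bursts and moved between nodes.

## III. Formalizing Intrusion Recovery as a Minimax Control Problem

**Notation.** We encode the healthy and compromised states as $\mathbb H,\mathbb C=0,1$ and the wait and recovery actions as $\mathfrak W,\mathfrak R=0,1$. The set of distributions on a finite set $\mathcal O$ is $\mathcal P(\mathcal O)$. Inequalities between vectors are componentwise. A *line* is an affine function on $[0,1]$. It *supports* $F$ at $b$ if it is at least $F$ everywhere and equals $F$ at $b$. A function *has slopes in* $D$ if all its difference quotients lie in $D$. Terms with weight zero are omitted from sums. All node parameters may depend on the node $i$, whose index we often suppress.

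### A. The Nodes and the Attacker

A node has a cost weight $\eta\ge1$, an update probability $p_{\mathrm U}\in[0,1]$, crash probabilities $p_{\mathrm C_1},p_{\mathrm C_2}\in[0,1]$, a recovery period $\Delta_{\mathrm R}\in\mathbb N\cup\{\infty\}$, and a finite alert set $\mathcal O$.

The attacker has $d\ge0$ resources, with budget $\epsilon\in(0,\infty)^d$. Its menus at a node are compact convex sets
$$
\mathcal A\subset[0,1]\times\mathbb R_+^d,\qquad \mathcal Z_{\mathbb H},\mathcal Z_{\mathbb C}\subset\mathcal P(\mathcal O)\times\mathbb R_+^d ,
$$
where the second component is the effort. Convexity reflects that the attacker can randomize. Each menu contains an element with zero effort. We also assume that $\mathcal A$ contains an element $(\bar p,\bar e)$ with $\bar p>0$, since otherwise the node is never compromised.

Let $X_t$ be the state of a node at the start of step $t$, with $X_1=0$. A step has four phases.

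1. *Intrusion.* If $X_t=0$, the attacker selects $(p,e)\in\mathcal A$, and the new state $S_t$ is $1$ with probability $p$. If $X_t=1$, then $S_t=1$ with probability $1-p_{\mathrm U}$.
2. *Alert.* The attacker selects $(P,e)\in\mathcal Z_{S_t}$, and the alert $O_t$ has distribution $P$.
3. *Control.* An action $A_t$ is taken at cost $\eta S_t(1-A_t)+A_t$. If $\Delta_{\mathrm R}$ divides $t$, the step is *forced* and $A_t=\mathfrak R$.
4. *Crash.* The node crashes ($K_t=1$) with probability $p_{\mathrm C_1}$ if $S_t=0$ and $p_{\mathrm C_2}$ if $S_t=1$. Then $X_{t+1}=S_t(1-A_t)(1-K_t)$.

These probabilities are conditional on the attacker's selections and on all earlier phases at all nodes. In phases 1, 2, and 4, the attacker also selects the joint distribution of the outcomes across nodes, subject to these marginals.

The *fixed model* is the case of $d=0$, independent nodes, and the singleton menus $\{p_{\mathrm A}\}$, $\{Z(\cdot\mid\mathbb H)\}$, $\{Z(\cdot\mid\mathbb C)\}$. Up to a crash, it has the transitions, observations, and costs of [1].

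A control strategy $\pi\in\Pi$ maps the past alerts, actions, and crashes of *all* nodes to a distribution over joint actions. Let $C_t$ and $E_t$ be the total cost and total effort in step $t$. For an attacker strategy $\sigma$, define
$$
J(\pi,\sigma)\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E_{\pi,\sigma}\sum_{t=1}^TC_t .
$$
Let $\Sigma(\pi)$ be the set of $\sigma$ with $\limsup_T\frac1T\mathbb E_{\pi,\sigma}\sum_{t\le T}E_t\le\epsilon$.

**Problem 1 (Minimax Intrusion Recovery).**
$$
\underset{\pi\in\Pi}{\text{minimize}}\quad \sup_{\sigma\in\Sigma(\pi)}J(\pi,\sigma).
$$

We denote the optimal value by $J^\star$. As in [1, Prob. 1], the number of simultaneous recoveries is not constrained.

### B. Threshold Structure against Every Attacker

For a price vector $\lambda\in\mathbb R_+^d$, let $g_i(\lambda)$ be the minimax average cost of node $i$ alone, when the budget is removed and $\lambda\cdot e$ is subtracted from the cost for each effort $e$. It is computed in §IV.

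**Theorem 1.** *For all parameters, menus, and budgets in §III-A,*
$$
J^\star=\min_{\lambda\ge0}\Big[\lambda\cdot\epsilon+\sum_{i=1}^Ng_i(\lambda)\Big].\tag{1}
$$
*This value is attained by a strategy $\pi^\star$ with the following properties.*

*(a) Controller $i$ uses only the history of node $i$. Apart from a clock, it stores a belief $b_{i,t}$ and one further real number. The belief is the posterior probability of compromise under a fixed reference attacker $\sigma^\star$, on every history that has positive probability under $(\pi^\star,\sigma^\star)$.*

*(b) There are thresholds $\alpha_{i,t}\in(0,1]\cup\{\infty\}$ such that, in every unforced step,*
$$
b_{i,t}>\alpha_{i,t}\implies A_{i,t}=\mathfrak R,\qquad b_{i,t}<\alpha_{i,t}\implies A_{i,t}=\mathfrak W .\tag{2}
$$
*They have period $\Delta_{\mathrm R}$ and are constant in time if $\Delta_{\mathrm R}=\infty$. If $p+p_{\mathrm U}\le1$ for all $(p,e)\in\mathcal A$, then $\alpha_{i,t}\le1/\eta$.*

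*(c) If $d=0$, then $(\pi^\star,\sigma^\star)$ is a saddle point of $J$.*

*Proof.* See Appendix B. ∎

Theorem 1 says that the controllers gain nothing by sharing alerts, although the attacker couples the nodes through its budget and its coordination. A single price vector, fixed in advance, is all that they need to have in common.

The theorem covers attackers with no per-step limits. The menu $\mathcal A=\{(p,p):p\in[0,1]\}$ lets the attacker compromise any node at will, subject to an average intrusion rate. Likewise, let $\mathcal Z_s$ be the convex hull of $(Z(\cdot\mid s),0)$ and $\mathcal P(\mathcal O)\times\{1\}$. Then the attacker can forge alerts in steps of its choice, subject to an average forgery rate. For $d>0$, the reference attacker serves only to define the belief and need not respect the budget.

### C. An Explicit Saddle Point

Let $d=0$ and $p_{\mathrm A}\triangleq\max\mathcal A$. Following Huber and Strassen [8], [9], we call $(P^\star,Q^\star)\in\mathcal Z_{\mathbb H}\times\mathcal Z_{\mathbb C}$ *least favorable* if, for every $q\in[0,1]$, it maximizes the Bayes error
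$$
\sum_{o\in\mathcal O}\min\{(1-q)P(o),\,qQ(o)\}\tag{3}
$$
over $\mathcal Z_{\mathbb H}\times\mathcal Z_{\mathbb C}$. The *memoryless attacker* $(p,P,Q)$ always makes these three selections and keeps the nodes independent.

**Theorem 2.** *Let $d=0$.*

*(a) Assume that each node has a least favorable pair with $P^\star(o)+Q^\star(o)>0$ for all $o$. Compute the beliefs and thresholds of the fixed model $(p_{\mathrm A},P^\star,Q^\star)$. Then the deterministic strategy that, in unforced steps, satisfies*
$$
A_{i,t}=\mathfrak R\iff b_{i,t}\ge\alpha_{i,t}\tag{4}
$$
*forms a saddle point of $J$ with the memoryless attacker $(p_{\mathrm A},P^\star,Q^\star)$.*

*(b) Conversely, let $N=1$ and $\eta=\Delta_{\mathrm R}=2$. If the memoryless attacker $(p,P,Q)$ belongs to a saddle point for every menu $\mathcal A=[0,p]$ with $p\in(0,1)$, then $(P,Q)$ is least favorable.*

*Proof.* See Appendix C. ∎

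For example, suppose that the nominal alert distributions are positive and that the attacker can overwrite each alert with a fixed probability $\delta<1$. If the two menus are disjoint, Huber [8] gives a least favorable pair whose likelihood ratio is the nominal one clipped to an interval. By Thm. 2, it suffices to use this pair in the filter and recompute the thresholds.

**Corollary 1.** *In the fixed model, a strategy of the form (4) is optimal for all $p_{\mathrm A},p_{\mathrm U},p_{\mathrm C_1},p_{\mathrm C_2}\in[0,1]$ and every $Z$. If $p_{\mathrm A}+p_{\mathrm U}\le1$, the thresholds can be taken in $(0,1/\eta]$.*

*Proof.* If $p_{\mathrm A}=0$, the belief is always zero and every positive threshold is optimal. Otherwise, delete the alerts that are impossible in both states and apply Thm. 2(a) and Thm. 1(b). ∎

In [1], the crashed state is absorbing and a restarted node counts as a new one. We include the new node in the average cost. Without it, under (A), no action taken before the crash would affect the long-run average. The proof in [1] instead works with the total cost over a recovery period. Four of the five assumptions can be removed under that convention as well.

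**Proposition 1.** *Consider the fixed model with total cost over a finite horizon, where a crashed node is not replaced and incurs a constant cost per step. If $p_{\mathrm A}+p_{\mathrm U}\le1$, then a strategy of the form (4), with thresholds in $(0,1]\cup\{\infty\}$, is optimal.*

*Proof.* See Appendix D. ∎

## IV. Computing Minimax Recovery Strategies

Fix a node and a price $\lambda$. Let $I_t$, $U_t$, and $V_t$ be the values before phases 1, 2, and 3 as functions of the belief. Let $W_t$ and $R_t$ be the values of waiting and recovering. With $\mu_o\triangleq(1-q)P(o)+qQ(o)$ and the survival probability $\kappa(b)\triangleq(1-b)(1-p_{\mathrm C_1})+b(1-p_{\mathrm C_2})$, they satisfy
$$
\begin{aligned}
U_t(q)&=\max_{(P,e)\in\mathcal Z_{\mathbb H},\,(Q,e')\in\mathcal Z_{\mathbb C}}\Big[\sum_o\mu_oV_t\Big(\frac{qQ(o)}{\mu_o}\Big)-\lambda\cdot\big((1-q)e+qe'\big)\Big],\\
I_t(x)&=\max_{(p,e)\in\mathcal A}\big[U_t\big((1-x)p+x(1-p_{\mathrm U})\big)-(1-x)\lambda\cdot e\big],\\
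W_t(b)&=\eta b+\kappa(b)I_{t+1}\Big(\frac{b(1-p_{\mathrm C_2})}{\kappa(b)}\Big)+(1-\kappa(b))I_{t+1}(0),\\
R_t&=1+I_{t+1}(0)=1+W_t(0),\\
V_t&=R_t\ \text{ in forced steps},\qquad V_t=\min\{W_t,R_t\}\ \text{ otherwise}.
\end{aligned}\tag{5}
$$

Appendix B shows that (5) has a solution with $V_{t+n}=V_t-ng(\lambda)$, where $n=\Delta_{\mathrm R}$ if this is finite and $n=1$ otherwise. The threshold is
$$
\alpha_t\triangleq\min\{b:W_t(b)\ge R_t\},\qquad\min\emptyset\triangleq\infty .
$$
For each time and belief, fix maximizers in (5), periodically in time. The *reference attacker* $\sigma^\lambda$ tracks each node's belief by Bayes' rule, plays these maximizers, and keeps the nodes independent.

The controller supplements its belief with a supporting line $\ell$ of the current value function. The line is determined by its slope and the belief. Its values $\ell(0)$ and $\ell(1)$ bound the future relative cost in the two states, whatever the attacker does.

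**Algorithm 1: The node controller $\pi^\lambda$.**

1. At $t=1$ and in each step that follows a recovery, start from belief $0$ and the tangent of $I_t$ at $0$.
2. In phases 1 and 2, and in phase 4 after waiting, let $y$ be the observed signal. Replace the line by the line $\ell_y$ of Lemma 1 (Appendix A). Update the belief by Bayes' rule under $\sigma^\lambda$. If $y$ has probability zero, use instead a point at which $\ell_y$ supports the next value function.
3. In phase 3, recover if the step is forced or $b>\alpha_t$. Otherwise, recover with probability $\rho$. Here $\rho=0$ if $b<\alpha_t$. If $b=\alpha_t$, choose $\rho\in[0,1]$ with $\rho R_t+(1-\rho)W_t\le\ell$.
4. After waiting, enter phase 4 with the line $u\mapsto(\ell(u)-\rho R_t)/(1-\rho)-\eta u$.

The strategies in Thm. 1 are $\pi^\lambda$ and $\sigma^\lambda$ for a minimizer $\lambda$ of (1).

## V. Analytical Evaluation

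We now show that the tie in (2) cannot always be resolved deterministically, and that ignoring the attacker can be expensive.

**Proposition 2.** *There is an instance with $N=1$, $d=0$, and three alerts in which $J^\star\le27/32$, while every deterministic strategy has worst-case cost at least $7/8$.*

**Proposition 3.** *Fix $\delta\in(0,1)$ and let $0<p<\min\{\delta,1/2\}$. Take $N=1$, $d=0$, $\eta=2$, $\Delta_{\mathrm R}=\infty$, $\mathcal A=[0,p]$, and no updates or crashes. Let the alert be binary and nominally wrong with probability $p$ in each state. Let the attacker choose the false alert probability in $[p,\delta]$. Then the strategy of Cor. 1 for the nominal model with $p_{\mathrm A}=p$ has worst-case cost at least $\delta$, whereas $J^\star=O(p\log(1/p))$ as $p\to0$.*

*Proof.* See Appendix E. ∎

**Remark.** We do not extend the assertion in [1, Cor. 1] that thresholds increase within a recovery period, because the switching points of the Bellman equation need not do so. Take uninformative alerts, $\eta=2$, $p_{\mathrm A}=1/4$, $\Delta_{\mathrm R}=4$, and no updates or crashes. For $t=3,2,1$, the function $W_t(b)-W_t(0)$ equals
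$$
2b,\qquad 2b+\min\{\tfrac32b,\tfrac12\},\qquad 2b+\min\{\tfrac{21}8b,\tfrac18\}.
$$
Hence $(\alpha_1,\alpha_2,\alpha_3)=(7/16,\,2/7,\,1/2)$. The crossings are strict, so $\alpha_1>\alpha_2$ persists for small positive update and crash probabilities that satisfy (A)–(E).

## VI. Related Work

### A. Recovery and Replacement

The use of concavity to show that a replacement region is an interval is classical [5], [6], and it explains why (D) and (E) are dispensable in a fixed model. Our Lemma 2 additionally handles arbitrary update and crash probabilities together with an optimizing attacker. Avrachenkov, Piunovskiy, and Zhang [7] prove threshold results on general state spaces, for a known model with no observations between restarts.

The closest work is the recovery game of [2], [3], whose attacker model differs in its details from ours. It provides equilibria and threshold best responses. Theorem 1 provides a threshold strategy with a guarantee against all attackers, including those that share budgets across nodes. Proposition 2 shows that these are different properties: in that instance, every attacker has a deterministic best response, but no deterministic strategy is minimax. Hammar and Li [4] use rollout to approximate optimal recovery under a known dependency model with a joint disruption cost. Our result is exact, but it concerns the worst case and an additive cost.

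### B. Robust Detection and Control

Least favorable pairs are due to Huber [8] and Huber and Strassen [9]. Unnikrishnan, Veeravalli, and Meyn [10] apply them to change detection. Their Bayesian result, which constrains the false alarm probability, requires a known pre-change distribution. Our criterion adds the two kinds of cost, and Thm. 2 lets the attacker vary both distributions adaptively. Fauß, Zoubir, and Poor [11] obtain state-dependent least favorable distributions for sequential tests through a recursion related to (5). Kim [12] proves a robust control limit result for Bayesian change point problems with a relative entropy penalty.

The idea of letting the uninformed player track a vector of state-wise guarantees comes from games with one-sided information [13], [14]. Lemma 1 is a two-state form of that idea.

## VII. Conclusion and Future Work

For the additive recovery cost, with crashed nodes replaced, local threshold control is minimax optimal against adaptive and coordinated attackers with long-run budgets. Assumptions (A)–(E) are not needed, and the attacker's capabilities enter only through the belief update, the thresholds, and the randomization at a tie.

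We have not treated a hard limit on simultaneous recoveries, a joint availability cost, or the control of the replication factor. We also make no claim about the complexity of solving (5) exactly. These questions remain for future work.

## Appendix A: Belief Computation and Duality

We use the minimax theorem [15] in the following form. If a continuous function on a product of two compact convex sets is convex in the minimizing variable and concave in the maximizing variable, then its min-max equals its max-min.

We also use an ordering of supporting lines. If $\ell$ and $\ell'$ support the same function at $b<b'$, respectively, then $\ell'-\ell$ is nonnegative at $b$ and nonpositive at $b'$. Hence
$$
\ell(0)\le\ell'(0),\qquad\ell(1)\ge\ell'(1).\tag{6}
$$

An abstract *phase* has a finite signal set $\mathcal Y$ and, for each state $s\in\{0,1\}$, a nonempty compact convex set $\mathcal K_s$ of pairs $(\nu,r)$. Here $\nu$ is a distribution of the signal and the next state, and $r\in\mathbb R$ is a payoff to the attacker. Given a belief $b$ and selections $(\nu_s,r_s)\in\mathcal K_s$, let $\mu_y$ be the probability of signal $y$ and $b_y$ the posterior probability that the next state is $1$. Define
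$$
\Phi F(b)\triangleq\max_{\mathcal K_0\times\mathcal K_1}\Big[(1-b)r_0+br_1+\sum_y\mu_yF(b_y)\Big].
$$
The maps $U_t\mapsto I_t$, $V_t\mapsto U_t$, and $I_{t+1}\mapsto(b\mapsto W_t(b)-\eta b)$ have this form, with $r=-\lambda\cdot e$. Their signals are a constant, the alert, and the crash indicator.

**Lemma 1.** *Let $F$ be concave with slopes in a compact interval $D$. Then $\Phi F$ is concave and Lipschitz. For every line $\ell\ge\Phi F$, there are supporting lines $(\ell_y)_{y\in\mathcal Y}$ of $F$, with slopes in $D$, such that*
$$
r+\sum_{y,s'}\nu(y,s')\,\ell_y(s')\le\ell(s)\qquad\text{for all }s\text{ and all }(\nu,r)\in\mathcal K_s.\tag{7}
$$
*If $\ell$ supports $\Phi F$ at $b$, then, for every maximizer at $b$, the line $\ell_y$ supports $F$ at $b_y$ whenever $\mu_y>0$.*

*Proof.* Let $\mathcal L$ be the closed convex hull of the supporting lines of $F$ with slopes in $D$. It is compact, and $F$ is its pointwise minimum. For $\boldsymbol\ell=(\ell_y)\in\mathcal L^{\mathcal Y}$, let $\gamma_s(\boldsymbol\ell)$ be the maximum over $\mathcal K_s$ of the left side of (7). This is a continuous convex function. Since
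$$
\mu_y\ell_y(b_y)=\sum_{s'}\big[(1-b)\nu_0(y,s')+b\nu_1(y,s')\big]\ell_y(s'),
$$
the minimax theorem gives
$$
\Phi F(b)=\min_{\boldsymbol\ell}\big[(1-b)\gamma_0(\boldsymbol\ell)+b\gamma_1(\boldsymbol\ell)\big].
$$
This is the minimum of a bounded family of lines, so it is concave and Lipschitz. A second application gives
$$
\min_{\boldsymbol\ell}\max_b\big[(1-b)\gamma_0(\boldsymbol\ell)+b\gamma_1(\boldsymbol\ell)-\ell(b)\big]=\max_b\,[\Phi F(b)-\ell(b)]\le0 .
$$
A minimizer satisfies (7). Lowering each $\ell_y$ until it touches $F$ preserves (7).

Finally, for a maximizer at $b$, (7) yields
$$
\ell(b)\ge(1-b)r_0+br_1+\sum_y\mu_y\ell_y(b_y)=\Phi F(b)+\sum_y\mu_y\big(\ell_y(b_y)-F(b_y)\big).
$$
Every term of the last sum is nonnegative, so all of them vanish if $\ell(b)=\Phi F(b)$. ∎

## Appendix B: Proof of Theorem 1

### A. An invariant class of value functions

Fix a node and $\lambda\ge0$. Define
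$$
L\triangleq\begin{cases}\eta/p_{\mathrm U}&\text{if }p_{\mathrm U}>0,\\ \eta+(1+\lambda\cdot\bar e)/\bar p&\text{if }p_{\mathrm U}=0.\end{cases}
$$
In both cases $p_{\mathrm U}L\le\eta$. Let $\mathcal V$ be the set of concave functions $V$ on $[0,1]$ with slopes in $[0,L]$ and $V(1)-V(0)\le1$.

Given $V=V_{t+1}$, write $U,I,W$ for $U_{t+1},I_{t+1},W_t$. For a line $\beta\ge U$, put
$$
h(\beta)\triangleq\max_{(p,e)\in\mathcal A}[\beta(p)-\lambda\cdot e]\ \ge\ I(0),
$$
and let $w_\beta$ be the line with
$$
\begin{aligned}
w_\beta(0)&=(1-p_{\mathrm C_1})h(\beta)+p_{\mathrm C_1}I(0),\\
w_\beta(1)&=\eta+(1-p_{\mathrm C_2})\beta(1-p_{\mathrm U})+p_{\mathrm C_2}I(0).
\end{aligned}\tag{8}
$$
Since $I(x)\le(1-x)h(\beta)+x\beta(1-p_{\mathrm U})$, we have $w_\beta\ge W$.

**Lemma 2.** *Let $V\in\mathcal V$. Then $U\in\mathcal V$, and $W$ is concave with slopes in $[0,L]$. Moreover, let $\beta\ge U$ be a line with slope $z\in[0,L]$.*

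*(i) If $\beta$ supports $U$ at $1-p_{\mathrm U}$, then $w_\beta$ supports $W$ at $1$ and has slope at least $0$.*

*(ii) If $h(\beta)=I(0)$, then $w_\beta$ supports $W$ at $0$ and has slope at most $L$.*

*Proof.* By Lemma 1, $U$, $I$, and $W$ are concave and Lipschitz. Jensen's inequality and $\lambda\cdot e\ge0$ give $U\le V$. The zero-effort selections give equality at $0$ and at $1$. Thus $U'(0+)\le L$ and $U'(1-)\ge0$, so $U\in\mathcal V$. By adding a constant to $V$, we may assume that $I(0)=0$.

*(i)* Write $u=\beta(1-p_{\mathrm U})$ and $h=h(\beta)\ge0$. Since $u=I(1)$, we have $w_\beta(1)=W(1)$. We bound $h$ in two ways. First,
$$
h\le\beta(1)=u+p_{\mathrm U}z\le u+\eta .
$$
Second, $h=h-I(0)\le\max_{[0,1]}(\beta-U)$. The function $\beta-U$ is convex, so its maximum is at an endpoint. At the endpoints,
$$
\beta(0)-U(0)\le U(1-p_{\mathrm U})-U(0)\le1\le\eta,\qquad\beta(1)-U(1)\le\beta(1)-u\le\eta .
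$$
Together these bounds give $0\le h\le\eta+\min\{u,0\}$. The slope of $w_\beta$ is therefore
$$
\eta+(1-p_{\mathrm C_2})u-(1-p_{\mathrm C_1})h\ \ge\ \eta+\min\{u,0\}-h\ \ge\ 0 .
$$

*(ii)* Here $w_\beta(0)=0=W(0)$. A zero-effort element $(p,0)\in\mathcal A$ gives $\beta(0)\le\beta(p)\le h(\beta)=0$. Hence the slope of $w_\beta$ is at most $\eta+(1-p_{\mathrm U})z$. If $p_{\mathrm U}>0$, this is at most $L$. If $p_{\mathrm U}=0$, use
$$
\beta(0)\ge U(0)\ge U(1)-1\ge I(0)-1=-1,\qquad\beta(\bar p)\le\lambda\cdot\bar e .
$$
These give $z\le(1+\lambda\cdot\bar e)/\bar p$, so the slope is again at most $L$.

A line as in (i) exists because $U\in\mathcal V$. A line as in (ii) exists by Lemma 1, applied to the intrusion phase and the tangent of $I$ at $0$. Consequently $W'(1-)\ge0$ and $W'(0+)\le L$. By concavity, $W$ has slopes in $[0,L]$. ∎

### B. Solving the recursion

By Lemma 2, the operator $\mathcal TV\triangleq\min\{W,W(0)+1\}$ maps $\mathcal V$ into itself. It is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm.

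Suppose that $\Delta_{\mathrm R}=\infty$. The set $\{V\in\mathcal V:V(0)=0\}$ is convex, and it is compact by the Arzelà–Ascoli theorem. By Schauder's theorem, its continuous self-map $V\mapsto\mathcal TV-(\mathcal TV)(0)$ has a fixed point. Thus $\mathcal TV=V+g$ for some $V$ and $g$, and $V_t\triangleq V-tg$ solves (5).

Suppose that $\Delta_{\mathrm R}<\infty$. Put $V_{\Delta_{\mathrm R}}=0$ and run (5) backwards to the forced step $t=0$. Then $V_0$ is a constant, which we call $\Delta_{\mathrm R}g$. Extend the solution by $V_{t+\Delta_{\mathrm R}}=V_t-\Delta_{\mathrm R}g$.

In both cases $V_t\in\mathcal V$ for all $t$. The function $W_t$ is continuous and nondecreasing, with $W_t(0)=R_t-1$. Hence $\alpha_t>0$, and $W_t(b)\ge R_t$ exactly when $b\ge\alpha_t$. The thresholds have the stated periodicity.

If $p\le1-p_{\mathrm U}$ throughout $\mathcal A$, then using the maximizer for $x=0$ at any $x$ shows that $I_{t+1}(x)\ge I_{t+1}(0)$. It follows that $W_t(b)\ge W_t(0)+\eta b$, and thus $\alpha_t\le1/\eta$.

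For now, let $g_i(\lambda)$ denote the constant $g$ just constructed for node $i$, and put $G(\lambda)\triangleq\sum_ig_i(\lambda)$.

### C. The guarantee of the controller

We show that Algorithm 1 is well defined and that its line always supports the current value function at the current belief. In step 2 of the algorithm, this is Lemma 1. In the control phase, let $\ell$ support $V_t$ at $b$. There are four cases.

- In a forced step, $\ell\ge V_t=R_t$.
- If $b>\alpha_t$, then $\ell(\alpha_t)\ge R_t=\ell(b)$. So $\ell$ is nonincreasing, and $\ell\ge\ell(1)\ge R_t$.
- If $b<\alpha_t$, then $V_t=W_t$ near $b$. By concavity, $\ell$ supports $W_t$ at $b$.
- If $b=\alpha_t$, apply the minimax theorem to $\rho R_t+(1-\rho)W_t(u)-\ell(u)$ for $(\rho,u)\in[0,1]^2$. Its max-min is $\max(V_t-\ell)=0$, so the required $\rho$ exists. If $\rho<1$, the line $(\ell-\rho R_t)/(1-\rho)$ supports $W_t$ at $b$, because $\ell(b)=R_t=W_t(b)$.

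Recovery costs $1$ and leads to state $0$, where the new line has the value $R_t-1$. In every case and in each true state $s$, the expected cost of the action plus the expected value of the new line is therefore at most $\ell(s)$. Inequality (7) gives the same conclusion for the other phases, for *every* selection of the attacker.

Let $\ell_{i,t}$ be the line of node $i$ at the start of step $t$. Conditioning on the entire past and summing over the phases and nodes gives
$$
\mathbb E\Big[C_t-\lambda\cdot E_t+\sum_i\ell_{i,t+1}(X_{i,t+1})\Big]\le\mathbb E\sum_i\ell_{i,t}(X_{i,t}).
$$
Only the conditional marginals of each node are used here, so correlations have no effect. The line $\ell_{i,t}$ supports $I_{i,t}$, and its slope is bounded by the Lipschitz constant of $I_{i,t}$. By periodicity, the lines $\ell_{i,t}+tg_i(\lambda)$ are uniformly bounded. Summing over $t$ yields
$$
\mathbb E_{\pi^\lambda,\sigma}\sum_{t=1}^T(C_t-\lambda\cdot E_t)\le TG(\lambda)+O(1),\tag{9}
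$$
uniformly in $T$ and $\sigma$.

### D. The guarantee of the attacker

Fix any $\pi\in\Pi$ and any history up to the start of a step $t$. Let $n$ be a common multiple of the finite recovery periods. Start $\sigma^\lambda$ from the beliefs $x_i=X_{i,t}$.

Condition on the fixed history and on the subsequent alerts, actions, and crashes. Then the current node states are independent, and their marginals are the beliefs of $\sigma^\lambda$. This follows by induction over the phases. The attacker's selection at a node depends only on that node's state and belief, so the likelihoods factorize. The actions reveal nothing further, since $\pi$ uses only the observed history.

Consider the sum over nodes of the current value function at the current belief, plus the accumulated net cost $C-\lambda\cdot E$. By (5), its expectation is unchanged in phases 1 and 2. It does not decrease over phases 3 and 4, because each admissible action has value at least $V_{i,t}$. By the zero-effort selections, $I_{i,t}$ takes values in $[V_{i,t}(0),V_{i,t}(0)+1]$. Since $I_{i,t+n}=I_{i,t}-ng_i(\lambda)$, we obtain
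$$
\mathbb E_{\pi,\sigma^\lambda}\Big[\sum_{k=t}^{t+n-1}(C_k-\lambda\cdot E_k)\,\Big|\,\text{history}\Big]\ge nG(\lambda)-N.\tag{10}
$$
The error term $N$ does not depend on $\lambda$.

For $N=1$, (9) and (10) show that $g_i(\lambda)$ is the minimax value described in §III-B. For $d=0$, they prove part (c).

### E. The budget

Let $M$ bound $\|E_t\|$. Applying (9) and (10) to the pair $(\pi^\lambda,\sigma^{\lambda'})$ gives $G(\lambda')\le G(\lambda)+M\|\lambda-\lambda'\|$, so $G$ is continuous. Applying (9) to an attacker that uses no effort gives $G\ge0$. Since $\epsilon>0$, the minimum in (1) is attained. Call it $v$, and let $\lambda^\star$ be a minimizer. By (9), $J(\pi^{\lambda^\star},\sigma)\le v$ for all $\sigma\in\Sigma(\pi^{\lambda^\star})$.

For the converse, fix $\pi$ and divide time into blocks of length $n$. Given the history at the start of a block, let $\mathcal S$ be the set of pairs $(c,e)$ of conditional expected total cost and effort that the attacker can produce in that block. This set is bounded. It is convex, because the attacker can mix strategies, and it contains a point with $e=0<n\epsilon$. Lagrange duality under Slater's condition gives a $\lambda\ge0$ with
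$$
\sup\{c:(c,e)\in\mathcal S,\ e\le n\epsilon\}=\sup_{(c,e)\in\mathcal S}\,[c-\lambda\cdot(e-n\epsilon)].
$$
By (10), the right side is at least $nG(\lambda)+n\lambda\cdot\epsilon-N\ge nv-N$.

After every history, the attacker therefore has a block strategy with expected effort at most $n\epsilon$ and expected cost at least $nv-N-1$. There are only finitely many histories of states, alerts, actions, and crashes of each length, so these block strategies can be concatenated. The result is a $\sigma\in\Sigma(\pi)$ with $J(\pi,\sigma)\ge v-(N+1)/n$. Letting $n\to\infty$ proves (1). Algorithm 1 with $\lambda=\lambda^\star$ has properties (a) and (b) by construction. ∎

## Appendix C: Proof of Theorem 2

*(a)* Fix a node and put $\Lambda(o)\triangleq Q^\star(o)/P^\star(o)\in[0,\infty]$. Let $\tau\in(0,\infty)$ differ from all values of $\Lambda$. Near $(P^\star,Q^\star)$,
$$
\sum_o\min\{\tau P(o),Q(o)\}=\tau P[\Lambda>\tau]+Q[\Lambda<\tau].
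$$
By (3), this linear function has a local, hence global, maximum over the convex set $\mathcal Z_{\mathbb H}\times\mathcal Z_{\mathbb C}$ at $(P^\star,Q^\star)$. Therefore
$$
P[\Lambda>\tau]\le P^\star[\Lambda>\tau],\qquad Q[\Lambda<\tau]\le Q^\star[\Lambda<\tau]\tag{11}
$$
for all $P\in\mathcal Z_{\mathbb H}$ and $Q\in\mathcal Z_{\mathbb C}$.

Let $V_t,U_t,I_t,W_t,R_t$, and $g$ solve (5) for the singleton menus $\{p_{\mathrm A}\},\{P^\star\},\{Q^\star\}$. By (10), the memoryless attacker enforces cost at least $\sum_ig_i$. It remains to show that (4) costs at most $g$ per node against every attacker.

We complete the filter as follows. After a crash or a recovery, the belief is $0$. After any other signal of probability zero, it is unchanged. Let $b(q,o)$ be the belief after alert $o$ from prior $q$. It equals $q$ if $q\in\{0,1\}$, and it is always a nondecreasing function of $\Lambda(o)$.

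Fix a horizon $T$. For $t\le T+1$ and $b\in[0,1]$, we construct a line $\ell_{t,b}$ that supports $V_t$ at $b$ and has slope in $[0,L]$. Choose any such lines for $t=T+1$. Given the lines for $t+1$, define a line $\beta_q$ by
$$
\beta_q(0)=\sum_oP^\star(o)\,\ell_{t+1,b(q,o)}(0),\qquad\beta_q(1)=\sum_oQ^\star(o)\,\ell_{t+1,b(q,o)}(1).
$$
It supports $U_{t+1}$ at $q$. Its slope lies in $[0,L]$: for $0<q<1$ because $U_{t+1}\in\mathcal V$, and otherwise because $\beta_q=\ell_{t+1,q}$.

If the strategy recovers at $(t,b)$, put $\ell_{t,b}=R_t$. Otherwise, let $q$ be the prior for the next alert after waiting and surviving, and put $\ell_{t,b}=w_{\beta_q}$ as in (8). Since $\beta_q(q)=U_{t+1}(q)$, this line supports $W_t$, and hence $V_t$, at $b$. For $0<b<1$, its slope lies in $[0,L]$ by Lemma 2. For $b=0$, we have $q=p_{\mathrm A}$, and Lemma 2(ii) gives the upper bound. For $b=1$, we have $q=1-p_{\mathrm U}$, and Lemma 2(i) gives the lower bound. The other bound at each endpoint holds for every supporting line there.

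Now let the attacker be arbitrary. By (6), $\ell_{t+1,b(q,o)}(0)$ is a nondecreasing function of $\Lambda(o)$, and $\ell_{t+1,b(q,o)}(1)$ is a nonincreasing one. By (11), the conditional expectation of $\ell_{t+1,b_{t+1}}(S_{t+1})$ just before the alert is at most $\beta_q(S_{t+1})$, where $q$ is the controller's prior.

Since $\beta_q$ is nondecreasing, the conditional expectation just before the intrusion phase is at most $\beta_q(p_{\mathrm A})$ if $X_{t+1}=0$. It is at most $\beta_q(1-p_{\mathrm U})$ if $X_{t+1}=1$. After a crash or a recovery, $X_{t+1}=0$ and $q=p_{\mathrm A}$, so the bound equals $I_{t+1}(0)$. Comparing with (8) and with $R_t$, we find that the node's cost $c_t$ satisfies
$$
\mathbb E\big[c_t+\ell_{t+1,b_{t+1}}(S_{t+1})\big]\le\mathbb E\,\ell_{t,b_t}(S_t).
$$
The lines $\ell_{t,b}+tg$ are bounded uniformly in $t$, $b$, and $T$. The expected cost of $T$ steps is therefore at most $Tg+O(1)$. The strategy does not depend on $T$, so (a) follows.

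*(b)* Every even step costs $1$, and every odd step starts from a healthy node. The least average cost against a memoryless attacker $(p,P',Q')$ is thus
$$
\frac12\Big(1+p+\sum_o\min\{(1-p)P'(o),\,pQ'(o)\}\Big).
$$
This is at most $J^\star$ for every pair $(P',Q')$, and it equals $J^\star$ for a pair that belongs to a saddle point. Hence $(P,Q)$ maximizes (3) for all $q\in(0,1)$. For $q\in\{0,1\}$, (3) vanishes. ∎

## Appendix D: Proof of Proposition 1

The nodes are independent, so we consider one. Let $\Gamma$ be the remaining cost after a crash in step $t$. Let $q(b)$ be the prior for the next alert after waiting and surviving, and write $U=U_{t+1}$. The action values are now
$$
\begin{aligned}
W(b)&=\eta b+\kappa(b)U(q(b))+(1-\kappa(b))\Gamma,\\
R(b)&=1+\kappa(b)U(p_{\mathrm A})+(1-\kappa(b))\Gamma .
\end{aligned}
$$
Here $W$ is concave and piecewise linear, $R$ is a line, and $R(0)=W(0)+1$.

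We prove by backward induction that $V_t$ has a supporting line at $1$ whose value at $0$ is at most $V_t(0)+1$. This is clear at the horizon and in forced steps, where $V_t$ is a line.

Let $\ell$ be such a line for $V_{t+1}$. Since $U\le V_{t+1}$ with equality at the endpoints, $\ell$ supports $U$ at $1$ and $\ell(0)\le U(0)+1$. Let $\beta$ support $U$ at $1-p_{\mathrm U}$, taking $\beta=\ell$ if $p_{\mathrm U}=0$. By (6), $\beta(0)\le U(0)+1$. The function $\beta-U$ is convex and vanishes at $1-p_{\mathrm U}\ge p_{\mathrm A}$, so $\beta(p_{\mathrm A})-U(p_{\mathrm A})\le1$.

Replacing $U$ by $\beta$ in the formula for $W$ therefore gives a line $w$ that supports $W$ at $1$ and satisfies $w(0)\le W(0)+1=R(0)$. There are two cases.

- If $W(1)<R(1)$, then $W\le w<R$ on $(0,1]$. Waiting is optimal everywhere, and $w$ is the required line.
- If $W(1)\ge R(1)$, concavity shows that $\{W\ge R\}=[\alpha_t,1]$ for some $\alpha_t>0$, and $R$ is the required line.

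This completes the induction, and both cases give (4). ∎

## Appendix E: Proofs of Propositions 2 and 3

*Proposition 2.* Take $\eta=\Delta_{\mathrm R}=2$, $\mathcal A=\{1/2\}$, and
$$
\mathcal Z_{\mathbb H}=\operatorname{conv}\{(\tfrac12,\tfrac12,0),(\tfrac34,0,\tfrac14)\},\qquad\mathcal Z_{\mathbb C}=\{(0,\tfrac14,\tfrac34)\}.
$$
Suppose that, in an odd step, the controller recovers after alert $o$ with probability $\phi_o$. The worst-case expected cost of that step is $(1+H(\phi))/2$, where
$$
H(\phi)=\max\Big\{\frac{\phi_1+\phi_2}2,\frac{3\phi_1+\phi_3}4\Big\}+\frac{1-\phi_2}4+\frac{3(1-\phi_3)}4 .
$$
Even steps cost $1$. Since $H(0,\frac12,1)=3/8$, we get $J^\star\le27/32$.

Now let $\phi\in\{0,1\}^3$. If $\phi_3=0$ or $\phi_2=1$, then $H\ge1/2$. Otherwise $H\ge1/4+1/4=1/2$. The attacker can compute $\phi$ from the history in every odd step. Hence every deterministic strategy has worst-case cost at least $7/8$. ∎

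*Proposition 3.* In the nominal model, the prior for each alert is at least $p$. A positive alert thus gives a belief of at least $1/2=1/\eta$, and the nominal strategy recovers. An attacker that never intrudes and uses false alert probability $\delta$ enforces cost at least $\delta$.

For the upper bound, put $n=\lceil\log p/\log\delta\rceil$. Recover after $n$ consecutive positive alerts since the last recovery. There are no updates or crashes, so a node that is healthy when recovered was healthy during all $n$ alerts. The probability of such a recovery in a given step is at most $\delta^n\le p$.

Intrusions occur at rate at most $p$. Each causes one recovery and lasts at most $n(1-p)^{-n}$ steps in expectation, as one sees by considering disjoint blocks of $n$ alerts. Therefore
$$
J^\star\le2p+2pn(1-p)^{-n}=O(p\log(1/p)).
$$
∎
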